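# Recovery guarantees for PhaseLift via reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer matrix of a linear-optical network can be learned from intensity readings by a convex program known as PhaseLift. Suess *et al.* proved that a number of random inputs proportional to the number of modes suffices, for every ensemble that is isotropic, sub-isotropic and sub-Gaussian. We give a short, elementary proof of their theorem under the same hypotheses. The trace norm of the reconstruction error is its overlap with a reflection, and every reflection is close to a weighted average of the measurement matrices. Establishing this takes one linear equation, Hölder's inequality, a scalar Chernoff bound and a union bound. No small-ball estimate, empirical-process inequality, null space property or restricted isometry is needed.

## Introduction

### Motivation

A phase-stable optical network with $n$ modes maps input amplitudes $\alpha\in\mathbb C^n$ to output amplitudes $M\alpha$. A power-meter at one output records the squared modulus of the overlap between $\alpha$ and the corresponding conjugated row of $M$. Learning the network therefore amounts to solving one phase retrieval problem per row.

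Suess *et al.* [1] turned this observation into a characterisation protocol and tested it on a photonic chip. Their main theoretical result [1, Theorem 5] guarantees stable recovery from $O(n)$ inputs. It imposes only three moment conditions, and requires neither unitary invariance nor independent coordinates. In this work we reprove that result by a more direct route.

### Background: PhaseLift and its analysis

Phase retrieval asks for $x\in\mathbb C^n$, up to a global phase, given

$$
y_l=|\langle\alpha_l,x\rangle|^2+\epsilon_l,\qquad l=1,\dots,m. \tag{1}
$$

Put $A_l=|\alpha_l\rangle\langle\alpha_l|$ and $\mathcal A(Z)=(\operatorname{Tr}(A_lZ))_{l=1}^m$, so that $y=\mathcal A(|x\rangle\langle x|)+\epsilon$. The version of PhaseLift [2–4] considered here fits a positive semidefinite matrix to the data:

$$
\underset{Z\ge0}{\text{minimise}}\quad\|\mathcal A(Z)-y\|_{\ell_1}. \tag{2}
$$

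Two strategies dominate the analysis of such programs. The first constructs an approximate dual certificate at the signal $x$ [2–5]. The certificate is supplemented by separate estimates for $\mathcal A$: in Ref. [4], a lower bound on matrices of rank two and an upper bound on positive matrices.

The second strategy rests on Mendelson's small-ball method [6–9], and has recently been extended to heavy-tailed independent coordinates [10]. Ref. [1] follows it. There, error matrices are divided into two classes. One is controlled by a covariance estimate. The other requires the small-ball theorem, a Paley–Zygmund estimate and a bound on a mean empirical width. For Gaussian vectors, Sun and Xu [11] obtain explicit stability constants through uniform comparison of $\|\mathcal A(H)\|_{\ell_1}$ with its expectation.

Our argument borrows from both traditions. Inverting the second-moment operator and truncating the resulting weights goes back to Refs. [2, 3]. Bounded weights were combined with a net by Candès and Li [4], whose construction is the closest to ours. The fact that the error has at most one negative eigenvalue is used in Refs. [9, Lemma 2] and [11]. The step that we have not seen elsewhere is to aim the certificate at the *sign matrix of the error* instead of at the signal. The certificate then suffices on its own.

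## PhaseLift reconstruction of a network

Write $M_j$ for the complex conjugate of the $j$-th row of $M$, regarded as a column vector. The readings at output $j$ have the form (1) with $x=M_j$.

**Protocol 1** (Suess *et al.* [1]).

1. Draw independent inputs $\alpha_1,\dots,\alpha_m$ and record all output intensities.
2. For each output $j$, find a solution $Z_j^\sharp$ of (2).
3. Let $M_j^\sharp$ be a leading eigenvector of $Z_j^\sharp$, scaled so that its squared length is the leading eigenvalue. Return the matrix $M^\sharp$ with rows $(M_j^\sharp)^\dagger$.

### Measurement ensembles

*Uniform ensemble.* The input is uniformly distributed on a sphere in $\mathbb C^n$.

*RECR ensemble.* Fix $p\in(0,1)$. A randomly erased complex Rademacher vector [1] has independent coordinates. Each vanishes with probability $1-p$ and is otherwise uniform on $\{\pm1,\pm\mathrm i\}$.

*Performance guarantees.* For these ensembles the result reads as follows. Exact statements are in Appendices A and B.

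**Theorem 2** (Informal version). *With high probability, a single draw of $m\ge Cn$ uniform or RECR inputs lets Protocol 1 recover every transfer matrix up to row phases, with an error proportional to the noise.*

### The reflection argument

The error $H=Z^\sharp-|x\rangle\langle x|$ has at most one negative eigenvalue. Flipping its sign gives

$$
\|H\|_1=\operatorname{Tr}(R_vH),\qquad R_v=\mathbb I-2|v\rangle\langle v|,
$$

where $v$ is the corresponding unit eigenvector, or $v=0$ if there is none. Suppose that $R_v$ is within operator distance $1/2$ of an average $\frac1m\sum_lw_lA_l$ with $|w_l|\le L$. Then

$$
\|H\|_1\le\tfrac Lm\|\mathcal A(H)\|_{\ell_1}+\tfrac12\|H\|_1,
$$

which is the desired stability estimate.

Suitable weights are easy to find in expectation. For a standard complex Gaussian $\alpha$ and a unit vector $v$, for instance,

$$
\mathbb E\big[(3-2|\langle\alpha,v\rangle|^2)\,|\alpha\rangle\langle\alpha|\big]=R_v .
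$$

For a general ensemble, sub-isotropy makes the linear equation for such a weight solvable. Finally, $R_v$ depends on only $2n$ real parameters, although $H$ depends on $n^2$. A union bound therefore passes from expectations to sample averages once $m\ge Cn$.

## Conclusions

The recovery guarantee of Ref. [1] follows from one property of the sample: averages of the measurement matrices with bounded weights approximate all reflections. Appendices C and D contain the whole proof of the general theorem, including proofs of the two standard tools it uses. The other appendices state the theorem and apply it to optical networks. As in Ref. [1], the constants are far from the value $m\approx4n$ seen in the simulations reported there.

## Appendix A: Recovery guarantee for phase retrieval

Let $\mathbb H_n$ be the real vector space of Hermitian $n\times n$ matrices. The trace, Frobenius and operator norms are written $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The hypotheses of Ref. [1] on a random vector $\alpha\in\mathbb C^n$ involve three positive constants.

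- *Isotropy:* for all $z\in\mathbb C^n$,
$$
\mathbb E|\langle\alpha,z\rangle|^2=C_I\|z\|_{\ell_2}^2. \tag{A1}
$$
- *Sub-isotropy:* for all $Z\in\mathbb H_n$,
$$
\mathbb E\big[\langle\alpha|Z|\alpha\rangle^2\big]\ge C_{SI}\|Z\|_2^2. \tag{A2}
$$
- *Sub-Gaussian tails:* for all unit vectors $z$ and integers $N\ge1$,
$$
\mathbb E|\langle\alpha,z\rangle|^{2N}\le C_{SG}\,N!. \tag{A3}
$$

**Proposition 3.** *Conditions (A1)–(A3) hold with the following constants.*

| Ensemble | $C_I$ | $C_{SI}$ | $C_{SG}$ |
|---|---|---|---|
| standard complex Gaussian | $1$ | $1$ | $1$ |
| uniform on the sphere of radius $\sqrt n$ | $1$ | $n/(n+1)\ge1/2$ | $1$ |
| RECR | $p$ | $p\min\{p,1-p\}$ | $1$ |

This is verified in Appendix E. The main theorem holds for any ensemble that meets the three conditions.

**Theorem 4.** *There are $C,C',\gamma>0$, depending only on $C_I,C_{SI},C_{SG}$, with the following property. Let $\alpha_1,\dots,\alpha_m$ be $m\ge Cn$ independent copies of a vector satisfying (A1)–(A3). With probability at least $1-2\mathrm e^{-\gamma m}$, simultaneously for all $x\in\mathbb C^n$ and $\epsilon\in\mathbb R^m$, every minimiser $Z^\sharp$ of (2) with data (1) satisfies*

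$$
\big\|Z^\sharp-|x\rangle\langle x|\big\|_2\le\big\|Z^\sharp-|x\rangle\langle x|\big\|_1\le C'\,\frac{\|\epsilon\|_{\ell_1}}m .
$$

This contains [1, Theorem 5], which asserts the Frobenius bound with probability $1-3\mathrm e^{-\gamma m}$. Trace-norm bounds for vectors with independent coordinates appear in Refs. [9, 11].

Lowering $C_{SI}$ or raising $C_{SG}$ preserves the hypotheses, so we assume $C_{SI}\le1\le C_{SG}$ from now on. The proof in Appendix C then works with

$$
\sigma=\frac1{C_I}+\frac2{\sqrt{C_{SI}}},\qquad L=500\,\sigma^3\sqrt{C_{SG}},\qquad \gamma=\frac1{1600\,C_{SG}L^2},\qquad C=\frac{14}\gamma,\qquad C'=4L. \tag{A4}
$$

## Appendix B: Recovery guarantee for Protocol 1

Let $\epsilon^{(j)}\in\mathbb R^m$ be the noise at output $j$, and set $\epsilon^{\rm tot}=\big(\sum_j\|\epsilon^{(j)}\|_{\ell_1}^2\big)^{1/2}$.

**Corollary 5.** *On the event of Theorem 4, every $M$ with $\nu=\min_j\|M_j\|_{\ell_2}>0$ satisfies*

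$$
\min_{|\mu_1|=\dots=|\mu_n|=1}\big\|M^\sharp-\operatorname{diag}(\mu)M\big\|_2\le3C'\,\frac{\epsilon^{\rm tot}}{m\nu}.
$$

This implies [1, Corollary 7], where the bound has a further factor $n$. Such a factor arises for inputs of unit power, which are treated in Appendix F.

*Proof.* Fix $j$ and write $x=M_j$, $z=M_j^\sharp$. The matrix $|z\rangle\langle z|$ is a best approximation of rank at most one to $Z_j^\sharp$ in Frobenius norm. Hence

$$
\big\||z\rangle\langle z|-|x\rangle\langle x|\big\|_2\le2\big\|Z_j^\sharp-|x\rangle\langle x|\big\|_2\le2C'\|\epsilon^{(j)}\|_{\ell_1}/m .
$$

Adjust the phase of $x$ so that $c=\langle z,x\rangle\ge0$, and put $s=\|z\|_{\ell_2}^2+\|x\|_{\ell_2}^2$. The square of the left-hand side is

$$
\|z\|_{\ell_2}^4+\|x\|_{\ell_2}^4-2c^2\ge\tfrac12(s-2c)(s+2c)\ge\tfrac12\|z-x\|_{\ell_2}^2\,\nu^2 .
$$

Thus $\|z-x\|_{\ell_2}\le2\sqrt2\,C'\|\epsilon^{(j)}\|_{\ell_1}/(m\nu)$. Square and sum over $j$. ∎

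## Appendix C: Proof of Theorem 4

Let $\mathcal B$ be the closed Euclidean unit ball of $\mathbb C^n$. We define $R_v=\mathbb I-2|v\rangle\langle v|$ for all $v\in\mathcal B$, so that $R_0=\mathbb I$ is included.

### 1. Mathematical preliminaries

We need a net and a form of Bernstein's inequality. Both are standard, see e.g. Ref. [12].

*A net.* Let $\mathcal N\subset\mathcal B$ be a maximal set with pairwise distances greater than $1/16$. The balls of radius $1/32$ around its points are disjoint and lie in $\frac{33}{32}\mathcal B$. Comparing volumes gives $|\mathcal N|\le33^{2n}\le\mathrm e^{7n}$. By maximality, each $u\in\mathcal B$ is within $1/16$ of some $u'\in\mathcal N$, and then

$$
\big\||u\rangle\langle u|-|u'\rangle\langle u'|\big\|_1=\big\||u\rangle\langle u-u'|+|u-u'\rangle\langle u'|\big\|_1\le\tfrac18. \tag{C1}
$$

For $B\in\mathbb H_n$ this gives $\|B\|_\infty\le\max_{u\in\mathcal N}|\langle u|B|u\rangle|+\frac18\|B\|_\infty$, that is,

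$$
\|B\|_\infty\le\tfrac87\max_{u\in\mathcal N}|\langle u|B|u\rangle|. \tag{C2}
$$

*A tail bound.* Let $X_1,\dots,X_m$ be independent copies of a real random variable with $\mathbb E|X|^N\le K\,N!$ for all $N\ge1$. For $|s|\le1/2$, the exponential series gives

$$
\mathbb E\,\mathrm e^{sX}\le1+s\,\mathbb EX+K\sum_{N\ge2}|s|^N\le\exp\big(s\,\mathbb EX+2Ks^2\big).
$$

For $0<t\le2K$, Markov's inequality with $s=\pm t/(4K)$ therefore yields

$$
\Pr\Big[\Big|\frac1m\sum_{l=1}^mX_l-\mathbb EX\Big|\ge t\Big]\le2\exp\Big(-\frac{mt^2}{8K}\Big). \tag{C3}
$$

### 2. Convex geometry

**Proposition 6.** *Suppose that for every $v\in\mathcal B$ there are weights $w_1,\dots,w_m\in[-L,L]$ with*

$$
\Big\|R_v-\frac1m\sum_{l=1}^mw_lA_l\Big\|_\infty\le\frac12. \tag{C4}
$$

*Then every matrix $H=Z-|x\rangle\langle x|$ with $Z\ge0$ and $x\in\mathbb C^n$ satisfies*

$$
\|H\|_1\le\frac{2L}m\|\mathcal A(H)\|_{\ell_1}. \tag{C5}
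$$

*Proof.* The quadratic form of $H$ is nonnegative on $x^\perp$, so $H$ has at most one negative eigenvalue, counted with multiplicity. Let $v$ be a unit eigenvector for it, or $v=0$ if there is none. Let $Y$ be the weighted average in (C4). Then

$$
\|H\|_1=\operatorname{Tr}(R_vH)=\operatorname{Tr}(YH)+\operatorname{Tr}\big((R_v-Y)H\big)\le\frac Lm\|\mathcal A(H)\|_{\ell_1}+\frac12\|H\|_1 .
$$

Rearranging gives (C5). ∎

**Proposition 7.** *Under the hypotheses of Theorem 4, and with the constants (A4), the assumption of Proposition 6 holds with probability at least $1-2\mathrm e^{-\gamma m}$.*

Appendix D proves this. We first deduce the theorem.

*Proof of Theorem 4.* Work on the event of Proposition 7, which involves neither $x$ nor $\epsilon$. Since $|x\rangle\langle x|$ is feasible in (2), we have $\|\mathcal A(Z^\sharp)-y\|_{\ell_1}\le\|\epsilon\|_{\ell_1}$. By the triangle inequality, $H=Z^\sharp-|x\rangle\langle x|$ satisfies $\|\mathcal A(H)\|_{\ell_1}\le2\|\epsilon\|_{\ell_1}$. Now (C5) gives $\|H\|_2\le\|H\|_1\le4L\|\epsilon\|_{\ell_1}/m$. ∎

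## Appendix D: Proof of Proposition 7

Write $A=|\alpha\rangle\langle\alpha|$. We begin by approximating $R_v$ in expectation.

**Lemma 8** (Bounded weights). *For every $v\in\mathcal B$ there is a measurable function $w_v:\mathbb C^n\to[-L,L]$ such that $\|R_v-\mathbb E[w_v(\alpha)A]\|_\infty\le1/10$.*

*Proof.* Consider the linear map $\mathcal S(Z)=\mathbb E[\langle\alpha|Z|\alpha\rangle A]$ on $\mathbb H_n$, which is well defined by (A3). Condition (A2) reads $\operatorname{Tr}(Z\mathcal S(Z))\ge C_{SI}\|Z\|_2^2$, so $\mathcal S$ is invertible. Put $G=\mathcal S^{-1}(|v\rangle\langle v|)$ and $q=\langle\alpha|G|\alpha\rangle$. Then $\mathbb E[qA]=|v\rangle\langle v|$, and by (A2) again,

$$
\mathbb E[q^2]=\langle v|G|v\rangle\le\|G\|_2\le\sqrt{\mathbb E[q^2]/C_{SI}} .
$$

Hence $\mathbb E[q^2]\le1/C_{SI}$. Condition (A1) says that $\mathbb EA=C_I\mathbb I$. So the real function $f=1/C_I-2q$ of $\alpha$ satisfies

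$$
\mathbb E[fA]=R_v,\qquad\mathbb E[f^2]\le\sigma^2 .
$$

Set $w_v=f$ where $|f|\le L$, and $w_v=0$ elsewhere. Then $|f-w_v|\le|f|^{3/2}/\sqrt L$. For a unit vector $u$, Hölder's inequality with exponents $4/3$ and $4$, followed by (A3) with $N=4$, gives

$$
\big|\langle u|\,\mathbb E[(f-w_v)A]\,|u\rangle\big|
\le\frac{\mathbb E\big[|f|^{3/2}|\langle\alpha,u\rangle|^2\big]}{\sqrt L}
\le\frac{\sigma^{3/2}(24\,C_{SG})^{1/4}}{\sqrt L}\le\frac1{10}.
$$

The last step is the choice of $L$ in (A4). ∎

The functions $w_v$ depend on the ensemble but not on the sample. Define

$$
Y_v=\frac1m\sum_{l=1}^mw_v(\alpha_l)A_l .
$$

Fix $u,v\in\mathcal N$. By (A3), the variable $X=w_v(\alpha)|\langle\alpha,u\rangle|^2/L$ satisfies $\mathbb E|X|^N\le C_{SG}N!$. Apply (C3) with $K=C_{SG}$ and $t=1/(10L)\le2K$:

$$
\Pr\Big[\big|\langle u|Y_v-\mathbb EY_v|u\rangle\big|\ge\tfrac1{10}\Big]\le2\mathrm e^{-2\gamma m}.
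$$

There are at most $\mathrm e^{14n}\le\mathrm e^{\gamma m}$ such pairs. With probability at least $1-2\mathrm e^{-\gamma m}$, none of these events occurs. In that case Lemma 8 and (C2) give

$$
\|R_v-Y_v\|_\infty\le\tfrac87\big(\tfrac1{10}+\tfrac1{10}\big)<\tfrac14\qquad\text{for all }v\in\mathcal N .
$$

For arbitrary $v\in\mathcal B$, (C1) supplies $v'\in\mathcal N$ with $\|R_v-R_{v'}\|_\infty\le1/4$. The weights $w_l=w_{v'}(\alpha_l)$ then satisfy (C4). This proves Proposition 7 and completes the proof of Theorem 4. ∎

## Appendix E: Proof of Proposition 3

We start with a known second-moment identity, compare Refs. [1] and [9, Lemma 9]. Suppose that $\alpha$ has independent coordinates $a_j$ with $\mathbb Ea_j=\mathbb Ea_j^2=0$, $\mathbb E|a_j|^2=p$ and $\mathbb E|a_j|^4=\kappa$. Then (A1) holds with $C_I=p$. The random variables $1$, $|a_j|^2-p$ and $\bar a_ja_k$ (for $j\ne k$) are mutually orthogonal in $L^2$. Expanding $\langle\alpha|Z|\alpha\rangle$ in them gives

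$$
\mathbb E\big[\langle\alpha|Z|\alpha\rangle^2\big]=p^2(\operatorname{Tr}Z)^2+(\kappa-p^2)\sum_jZ_{jj}^2+p^2\sum_{j\ne k}|Z_{jk}|^2\ge\min\{\kappa-p^2,p^2\}\|Z\|_2^2. \tag{E1}
$$

### 1. The Gaussian scheme

Here $p=1$ and $\kappa=2$, so $C_I=C_{SI}=1$. For a unit vector $z$, the variable $|\langle\alpha,z\rangle|^2$ is exponential with mean one. Its $N$-th moment is $N!$, so $C_{SG}=1$.

### 2. The uniform scheme

A standard complex Gaussian vector factors as $r\alpha$, with $\alpha$ uniform on the sphere of radius $\sqrt n$ and $r\ge0$ independent of $\alpha$. We have $\mathbb Er^2=1$ and $\mathbb Er^4=(n+1)/n$, while $\mathbb Er^{2N}\ge1$ by Jensen's inequality. Dividing the three Gaussian statements by these moments gives the claimed constants.

### 3. The RECR scheme

Here $\kappa=p$, so (E1) gives $C_{SI}=p\min\{p,1-p\}$. For (A3) we use the classical comparison of signs with Gaussians that underlies Khinchin's inequality. Write

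$$
a_j=\delta_j\,\mathrm e^{\mathrm i\pi/4}\,\frac{\eta_j+\mathrm i\eta_j'}{\sqrt2},
$$

with Bernoulli($p$) variables $\delta_j$ and uniform signs $\eta_j,\eta_j'$, all independent. For $b,c\in\mathbb C$ and real $t$, the polynomial

$$
|b+tc|^{2N}=\big(|b|^2+|c|^2t^2+2t\operatorname{Re}(\bar bc)\big)^N
$$

has nonnegative coefficients at all even powers of $t$. A sign $\eta$ and a standard real Gaussian $g$ have vanishing odd moments, and $\mathbb E\eta^{2k}=1\le\mathbb Eg^{2k}$. Hence $\mathbb E|b+\eta c|^{2N}\le\mathbb E|b+gc|^{2N}$.

Replacing the $2n$ signs by independent Gaussians, one at a time, thus cannot decrease $\mathbb E|\langle\alpha,z\rangle|^{2N}$. After the replacement, and conditionally on the $\delta_j$, the overlap with a unit vector $z$ is a circular complex Gaussian of variance $\sum_j\delta_j|z_j|^2\le1$. Its $2N$-th absolute moment is at most $N!$, so $C_{SG}=1$. ∎

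## Appendix F: The normalised schemes

An experiment at fixed power uses the inputs $\hat\alpha_l=\alpha_l/\|\alpha_l\|_{\ell_2}$, with $\hat\alpha_l=0$ if $\alpha_l=0$. Let $\hat{\mathcal A}$ be their measurement map. Both the uniform and the RECR ensemble satisfy $\|\alpha_l\|_{\ell_2}^2\le n$, and so

$$
\|\mathcal A(H)\|_{\ell_1}\le n\,\|\hat{\mathcal A}(H)\|_{\ell_1}\qquad\text{for all }H\in\mathbb H_n .
$$

On the event of Proposition 7, inequality (C5) therefore holds for $\hat{\mathcal A}$ with $nL$ in place of $L$. Theorem 4 and Corollary 5 were deduced from that inequality alone. Both remain valid when (2) is run directly on the normalised inputs, with $nC'$ in place of $C'$.

Ref. [1] instead rescales the readings and solves (2) with the unnormalised vectors. For unit-power inputs this multiplies each noise term by $\|\alpha_l\|_{\ell_2}^2\le n$, so Theorem 4 gives the same bound for that variant. Together with Proposition 3, this establishes Theorem 2 in either normalisation.
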